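# The Exact Sample Cost of a Classifier-Independent G2R Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The G2R bound of Chang et al. controls the real risk of one classifier $h$ trained on GAN-synthetic data. Its authors ask for a distance that does not depend on $h$. We determine how much held-out data any such replacement needs at small risk levels, including the leading constant. Every class of finite VC dimension has a sharp threshold, given by one combinatorial exponent and an explicit function of the real and synthetic sample sizes. Above the threshold, a scan over the class certifies all classifiers at once. Below it, no procedure can tell a perfect generator from a misleading one. For linear classifiers in $\mathbb R^p$, the exponent is $\lfloor p/2\rfloor$ with labels and $p$ without them.

## 1 Introduction

An institution that cannot release its data may release a generator instead. Users then train classifiers that the institution never sees, so any guarantee published with the generator should cover all of them. The G2R bound [1] does not do this, because its distance must be estimated on real data for each trained classifier $h$. Chang et al. leave the removal of this dependence as future work. Taking a supremum over $h$ removes it, but the supremum is harder to estimate. Could a better distance, or a better estimator, avoid that cost?

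We answer this question for guarantees of the form "every classifier with synthetic risk at most $a\tau$ has real risk below $\tau$", where $a<1$ is fixed and $\tau\to0$. Our contributions are as follows.

1. For **every** class of finite VC dimension, we prove a lower bound against all procedures and an upper bound with the same leading constant (Theorem 4.1).
2. We find the worst case over classes of VC dimension $d$, uniformly in $d$ (Theorem 4.2).
3. We compute the constant for linear classifiers in $\mathbb R^p$ (Theorem 5.1). Take $n$ real and $n$ synthetic examples, realizable labels, and classifiers of zero synthetic risk. On a worst-case perfect generator, the best possible bound is asymptotic to:

    (a) $\lfloor p/2\rfloor(\log_2 n)/n$ if it may use labels, and

    (b) $p(\log_2 n)/n$ if it uses only features.

4. For $a>0$ and every binary VC class of infinite star number, certifying a generator takes asymptotically more real data than learning without one. This holds even if the generator is known exactly.

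## 2 Related Works

### 2.1 Bounds for Learning from Synthetic Data

The G2R bound refines the domain adaptation (DA) bound of Ben-David et al. [2]. Population quantities that do not depend on $h$ include source-guided discrepancy [3] and localized discrepancy [4]. The quantity we certify is the analogue, for risks rather than excess risks, of the weak modulus of transfer of Hanneke and Kpotufe [5].

Odunlami et al. [6] show that expressive classes contain classifiers that succeed on synthetic data and fail on real data. We ask how many examples are needed to rule out such classifiers. Chandrasekaran et al. [7] study computationally efficient tests of localized discrepancy.

### 2.2 Testing against a Class of Sets

The closest work is by Bun, Desai and Ferreira Pinto [8], on identity testing to additive accuracy $\varepsilon$ against a class of VC dimension $d$. They give an $O(d/\varepsilon^2)$ upper bound and an $\Omega(\sqrt d)$ lower bound for every class. They also give classes of dimension $\tilde O(d)$ that need $\Omega(d)$ examples. VC dimension likewise governs the evaluation of generative models [9] and the testability of trade-off functions [10].

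Our regime is relative accuracy on small sets. Here the relative VC inequality [11] gives an $O(d\log(1/\tau)/\tau)$ upper bound, and Kifer et al. [12] used such inequalities for two-sample testing. Scan tests are known to be optimal for particular geometric classes [13], while for a fixed null distribution they can be far from optimal [14]. To our knowledge, no earlier result gives the exact threshold for every VC class.

Our exponent comes from shallow-cell complexity [15], whose connections to learning theory are studied in [16]. The upper bound combines two known tools, shallow packing [17] and a large ghost sample [18]. The truncated second moment in the lower bounds is also standard. The new step builds a hardest distribution for an arbitrary class, by weighting the points of a hidden set according to their conditional entropies.

## 3 Certifying GAN-Synthetic Data

This section recalls the G2R bound, defines certification and introduces the exponent. Logarithms are natural unless a base is shown. We make the usual measurability assumptions of VC theory.

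### 3.1 The G2R Bound

Let $D_r=\langle X_r,f_r\rangle$ and $D_g=\langle X_g,f_g\rangle$ be the real and synthetic feature distributions with their labeling functions. Write $\epsilon_r(h)$ and $\epsilon_g(h)$ for the two risks of $h\in H$. Let $h^*$ minimize their sum, with minimum $\lambda$, and let $h\Delta h^*=\{x:h(x)\ne h^*(x)\}$. The G2R bound is

$$\epsilon_r(h)\le\epsilon_g(h)+\lambda+\big|X_r(h\Delta h^*)-X_g(h\Delta h^*)\big|.\tag{1}$$

The DA bound replaces the last term by its supremum over both hypotheses.

### 3.2 Classifier-Independent Certificates

Let $\mathcal A$ be a family of sets of finite VC dimension. A test receives $n$ independent examples from $P_r$ and $m$ from $P_g$. As with the estimator in [1], these are held out from training. Their empirical distributions are $\tilde P_r$ and $\tilde P_g$. Fix $a\in[0,1)$ and a level $\tau\in(0,1)$.

**Definition 3.1.** *The pair $(P_r,P_g)$ is*

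- ***unsafe** if some $A\in\mathcal A$ has $P_g(A)\le a\tau$ and $P_r(A)\ge\tau$;*
- ***perfect** if $P_r=P_g$;*
- ***$\eta$-faithful** if $P_r(A)\le P_g(A)+\eta\tau$ for all $A\in\mathcal A$ with $P_g(A)\le\tau/\eta$.*

A useful test must reject unsafe pairs and accept perfect ones. Our lower bounds require nothing more. Our upper bounds also accept faithful pairs, which may have disjoint supports.

Two families matter here.

- **With labels.** Take $P_r=D_r$, $P_g=D_g$, and the family $\mathcal E$ of error sets $\{(x,y):h(x)\ne y\}$, $h\in H$. Unsafe means that some $h$ has $\epsilon_g(h)\le a\tau$ and $\epsilon_r(h)\ge\tau$. For binary $H$, the families $\mathcal E$ and $H$ have equal VC dimension.
- **Without labels.** Take $P_r=X_r$, $P_g=X_g$, and $H\Delta H=\{h\Delta h':h,h'\in H\}$. Unsafe means that such an $h$ exists for some labeling $f_r=f_g\in H$.

For a single given $h$, Chebyshev's inequality shows that $n=m=O(1/\tau)$ suffices. This is the cost of a classifier-dependent bound.

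### 3.3 The Shallow Exponent

**Definition 3.2.** *Let $\phi_{\mathcal A}(M,k)$ be the maximum, over sets $S$ of at most $M$ points, of the number of distinct traces $A\cap S$ of size at most $k$. The shallow exponent of $\mathcal A$ is*

$$\beta(\mathcal A)=\sup_k\ \limsup_{M\to\infty}\frac{\log\phi_{\mathcal A}(M,k)}{\log M}.$$

*Write $\beta_{G2R}=\beta(\mathcal E)$ and $\beta_{DA}=\beta(H\Delta H)$.*

By Sauer's lemma, $\beta(\mathcal A)$ is at most the VC dimension of $\mathcal A$.

Let $\phi^*$ be defined like $\phi_{\mathcal E}$, but with $S$ required to be labeled by some $h^*\in H$. It counts small traces of $h\Delta h^*$ with $h^*$ fixed. We have

$$\phi^*(M,k)\le\phi_{\mathcal E}(M,k)\le2^k\phi^*(M,k).\tag{2}$$

For the second inequality, choose any $h^*$ with at most $k$ errors on $S$ and delete those points. Thus $\beta_{G2R}$ lets one hypothesis in (1) vary, and $\beta_{DA}$ lets both vary.

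## 4 Bounds for Classifier-Independent Certification

We describe the test, state the two thresholds, and derive the consequence for distances. The theorems are proved in the Supplementary Materials.

### 4.1 The Scan Test

The scan test with slack $\eta$ rejects exactly when some $A\in\mathcal A$ satisfies

$$\tilde P_g(A)\le(a+\eta)\tau\quad\text{and}\quad\tilde P_r(A)\ge(1-\eta)\tau.\tag{3}$$

All limits below are as $\tau\to0$.

- Certification **succeeds** if, for some fixed $\eta>0$, the scan test rejects every unsafe pair and accepts every $\eta$-faithful pair with probability $1-o(1)$, uniformly over pairs.
- Certification **fails** if there are a perfect pair and a random unsafe pair whose laws of the observed data are at total variation distance $o(1)$. The two worst-case error probabilities of any test then sum to at least $1-o(1)$.

### 4.2 The Threshold for Every Class

Put $L=\log(1/\tau)$ and $\psi(x,c)=x\log(x/c)-x+c$, with $0\log0=0$. For $\nu,\mu>0$, define

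$$c=\frac{\nu+\mu a}{\nu+\mu},\qquad J=\nu\psi(1,c)+\mu\psi(a,c)=\nu\log\frac1c+\mu a\log\frac ac.\tag{4}$$

When $a>0$ we also allow $\mu=\infty$, meaning that the test knows $P_g$ exactly. In that case $c=a$ and $J=\nu\psi(1,a)$, which is the limit of (4).

**Theorem 4.1.** *Fix a family $\mathcal A$ of finite VC dimension. Let $n\sim\nu L/\tau$ and $m\sim\mu L/\tau$.*

1. *If $J>\beta(\mathcal A)$, certification succeeds.*
2. *If $J<\beta(\mathcal A)$, certification fails along a sequence $\tau\to0$. More precisely, it fails along every sequence on which, for some fixed $k$,*
$$\liminf\frac{\log\phi_{\mathcal A}(\lfloor1/\tau\rfloor,k)}{L}>J.\tag{5}$$

*For $\mathcal A=\mathcal E$, all pairs in part 2 can be taken to share one known labeling $f_r=f_g=h^*\in H$, so that $\lambda=0$.*

If the upper limits in Definition 3.2 are limits, no subsequence is needed. When $a=0$, the hidden bad classifier has zero synthetic risk, so it minimizes the empirical risk on every synthetic training set.

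The difficulty in part 2 is that a test may detect part of a bad set without finding all of it. Suppose a set consists of one point out of $M$ and another out of $\sqrt M$. With equal masses, the second point is detectable at $J=1$, although the exponent is $3/2$. Masses in the ratio $2:1$ hide both points up to $J=3/2$. The proof finds such masses for every family.

### 4.3 The Threshold in Growing Dimension

In Theorem 4.1, the speed of convergence depends on the class. The next theorem lets the dimension grow arbitrarily fast.

**Theorem 4.2.** *Let $d=d(\tau)\ge1$, $n\sim\nu dL/\tau$ and $m\sim\mu dL/\tau$.*

1. *If $J>1$, certification succeeds uniformly over families of VC dimension at most $d$.*
2. *If $J<1$, there are binary classes $H$ of VC dimension exactly $d$ for which certification with labels fails, even with a known labeling $f_r=f_g\in H$.*

### 4.4 The Smallest Classifier-Independent Distance

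Consider the most favorable case of (1), where $f_r=f_g\in H$ and $\epsilon_g(h)=0$. Only the distance term remains. Call a statistic $\bar d$ of the held-out data *valid* if, for all such data distributions, with probability at least $0.9$,

$$\epsilon_r(h)\le\bar d\quad\text{for every }h\in H\text{ with }\epsilon_g(h)=0.$$

Any estimate that replaces the distance in (1) for all $h$ at this confidence must be valid.

**Corollary 4.3.** *Let $m\sim\rho n$ with $0<\rho<\infty$. Put $\beta=\beta_{G2R}$ if $\bar d$ may use labels, and $\beta=\beta_{DA}$ otherwise.*

1. *If $\gamma>\beta/\log(1+\rho)$, then for large $n$ some valid statistic is at most $\gamma(\log n)/n$ on every perfect pair, with probability $1-o(1)$.*
2. *If $0<\gamma<\beta/\log(1+\rho)$, then along a sequence $n\to\infty$ there are perfect pairs on which every valid statistic is at least $\gamma(\log n)/n$, with probability at least $0.9-o(1)$.*

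*Proof.* Take $a=0$ and $\mu=\rho\nu$, so that $J=\nu\log(1+\rho)$ and $\tau\sim\nu(\log n)/n$.

For part 1, take $\tau=\gamma(\log n)/n$. Output $\tau$ if the scan test accepts and $1$ otherwise.

For part 2, take $\gamma<\nu<\beta/\log(1+\rho)$. On the unsafe pairs of Theorem 4.1, a valid statistic is at least $\tau$ with probability at least $0.9$. The total variation bound transfers this to the perfect pair. ∎

## 5 Evaluation on Specific Classes

The threshold depends on the exponent of the class and on the supply of synthetic data. We examine each factor and then compare with learning.

### 5.1 The Exponent

**Theorem 5.1.**

1. *For affine linear classifiers in $\mathbb R^p$, $p\ge2$, we have $\beta_{G2R}=\lfloor p/2\rfloor$ and $\beta_{DA}=p$. The lower bounds in Theorem 4.1 and Corollary 4.3 hold without passing to subsequences.*
2. *For binary $H$ of finite star number, $\beta_{G2R}=0$. For infinite star number, $\phi_{\mathcal E}(M,1)\ge M$ for all $M$, so $\beta_{G2R}\ge1$.*

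The star number [19] is the largest $s$ for which there are points $x_1,\dots,x_s$ and hypotheses $h^*,h_1,\dots,h_s$ such that, among these points, $h_i$ differs from $h^*$ only at $x_i$.

In even dimension, a certificate that uses only features, as the DA distance does, therefore needs asymptotically twice the data of one that uses labels.

### 5.2 The Value of Synthetic Examples

The table gives the threshold value of $n$ in units of $\beta L/\tau$, computed from (4).

| | $m=n$ | $m=10n$ | $m/n\to\infty$ |
|---|---|---|---|
| $a=0$ | 1.44 | 0.42 | 0 |
| $a=1/2$ | 11.77 | 5.85 | 5.18 |

At zero synthetic risk, synthetic examples replace real ones at a logarithmic exchange rate. At any fixed $a>0$, a positive floor remains.

### 5.3 Comparison with Learning

With realizable labels, $O(d/\tau)$ real examples suffice to learn a binary classifier of real risk below $\tau$ [20]. For $a>0$ and infinite star number, certification needs $\Omega(L/\tau)$ real examples, even when $P_g$ is known. For the classes of Theorem 4.2 it needs $\Omega(dL/\tau)$.

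## 6 Conclusion

We determined the first-order cost of removing the trained classifier from the G2R bound, for every VC class. No choice of distance or estimator improves on the scan test in the worst case. The results concern small risk levels and held-out data. Particular distributions can be easier to certify, and the scan test need not be computationally efficient. The threshold for efficient tests in growing dimension remains open.

## S1 Supplementary Materials

### S1.1 Proof of the Lower Bound in Theorem 4.1

**Lemma S1.** *Let $\mathbb Q_1,\dots,\mathbb Q_D$ have densities $\Lambda_1,\dots,\Lambda_D$ with respect to $\mathbb P$ that are pairwise independent under $\mathbb P$. If $\mathbb Q_j(\Lambda_j>K)\le\delta$ for all $j$, then*

$$\mathrm{TV}\Big(\mathbb P,\frac1D\sum_j\mathbb Q_j\Big)\le\delta+\frac12\sqrt{K/D}.$$

*Proof.* Let $Z$ be the average of the $\Lambda_j$, and let $Z'$ be the average of the $\Lambda_j\mathbb I[\Lambda_j\le K]$. Under $\mathbb P$, we have $\mathbb E|Z-Z'|=1-\mathbb EZ'\le\delta$. Pairwise independence gives $\operatorname{Var}Z'\le K/D$. Hence $\mathbb E|Z-1|\le2\delta+\sqrt{K/D}$. ∎

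**Lemma S2.** *Let $F\subseteq S_1\times\dots\times S_k$ be nonempty, with $|S_i|\le M$. There are a nonempty $F'\subseteq F$ and positive integers $D_1,\dots,D_k$ such that every prefix of length $i-1$ in $F'$ has exactly $D_i$ extensions to a prefix of length $i$, and*

$$\prod_iD_i\ge|F|/(1+\log M)^k.$$

*Proof.* Let $N_t$ count the prefixes of length $k-1$ with at least $t$ extensions in $F$. We have $\sum_{t\le M}N_t=|F|$ and $\sum_{t\le M}1/t\le1+\log M$. So some $t$ has $tN_t\ge|F|/(1+\log M)$. Put $D_k=t$, apply induction to these $N_t$ prefixes, and keep $t$ extensions of each surviving prefix. The case $k=0$ is trivial. ∎

Assume (5), and fix $J'$ strictly between $J$ and the lower limit. Whenever $J<\beta(\mathcal A)$, a sequence satisfying (5) exists among the values $\tau=1/M$. If $\mu=\infty$, omit the synthetic counts below. The construction then uses the same $P_g$ in every pair, so knowing it gives no information.

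**Step 1: a regular family.** Put $M=\lfloor1/\tau\rfloor$. Let $S$ and a family $F$ of traces attain $\phi_{\mathcal A}(M,k)$. For $\mathcal A=\mathcal E$, use $\phi^*(M,k)$ instead. By (2) this loses only a constant factor, and all of $S$ is then labeled by one $h^*\in H$.

Since $J>0$, both $|F|$ and $|S|$ tend to infinity. We make three reductions, each losing at most a constant factor in $|F|$.

- Choose $z_0\in S$ lying in at most a fraction $k/|S|$ of the traces, and discard the traces containing it.
- Keep the traces of the most common size, and call that size $k$. It is positive and bounded.
- Partition $S\setminus\{z_0\}$ into $S_1,\dots,S_k$, and keep the traces with one point in each part. A random partition keeps an expected fraction $k!/k^k$.

Apply Lemma S2, and define

$$I=\{i:\log D_i\ge\sqrt L\},\qquad\Sigma=\sum_{i\in I}\log D_i,\qquad\theta_i=\frac{\log D_i}{\Sigma}\,\mathbb I[i\in I].$$

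Then $\Sigma\ge\log\phi_{\mathcal A}(M,k)-O(\sqrt L)$ for the original $k$, so $\Sigma\ge J'L$ for small $\tau$. Therefore

$$\sum_i\theta_i=1,\qquad\theta_iL\le(\log D_i)/J'.\tag{S1}$$

**Step 2: the distributions.** Let $P_0$ give mass $c\tau\theta_i$ to each point of $S_i$ and the remaining mass to $z_0$. The remaining mass is at least $1-c\tau M\ge1-c>0$. The perfect pair is $(P_0,P_0)$.

Draw $(z_1,\dots,z_k)$ uniformly from $F'$. Obtain $P_r$ from $P_0$ by changing the mass of each $z_i$ to $\tau\theta_i$. Obtain $P_g$ by changing it to $a\tau\theta_i$. In both cases $z_0$ absorbs the difference.

Some $A\in\mathcal A$ has trace $\{z_1,\dots,z_k\}$ on $S$. It has $P_r(A)=\tau$ and $P_g(A)=a\tau$, so the pair is unsafe.

**Step 3: Poisson sampling.** Replace the sample sizes by independent Poisson variables with means $\bar n=(1+\tau^{1/4})n$ and $\bar m=(1+\tau^{1/4})m$. They are at least $n$ and $m$ with probability $1-o(1)$. The original samples can then be simulated by ordering the observations at random and truncating. So it suffices to compare the laws of the counts at each point. Given the pair, these counts are independent Poisson variables.

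We use the standard bound $\mathrm{TV}(\mathrm{Poi}(u),\mathrm{Poi}(v))\le|\sqrt u-\sqrt v|$. It shows that restoring the two means at $z_0$ to their values under $P_0$ costs $O(\tau\sqrt{n+m})=o(1)$. We do so.

**Step 4: hiding one point at a time.** Let $\mathbb H_i$ be the law of the counts, averaged over $F'$, when only the means at $z_1,\dots,z_i$ are changed. We must show that $\mathrm{TV}(\mathbb H_0,\mathbb H_k)=o(1)$. If $i\notin I$, then $\mathbb H_i=\mathbb H_{i-1}$.

Let $i\in I$, and condition on $z_1,\dots,z_{i-1}$. Both laws are then products over the parts, and they differ only on $S_i$. The point $z_i$ is uniform among $D_i$ candidates.

For a candidate with real count $U$ and synthetic count $V$, the likelihood ratio is

$$\Lambda=c^{-U}(a/c)^V\exp\big(-\theta_i\tau[\bar n(1-c)+\bar m(a-c)]\big),$$

where $0^0=1$. These ratios are independent when no mean in $S_i$ is changed. When the candidate's means are changed, (4) and (S1) give

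$$\mathbb E\log\Lambda=(J+o(1))\theta_iL\le(J/J'+o(1))\log D_i,\qquad\operatorname{Var}\log\Lambda=O(\log D_i).$$

Fix $\kappa\in(J/J',1)$. Since $\log D_i\ge\sqrt L$, Chebyshev's inequality gives $\Lambda\le D_i^\kappa$ with probability $1-o(1)$. Lemma S1 with $K=D_i^\kappa$ bounds the conditional distance by $o(1)$, uniformly in the prefix. Averaging over prefixes and summing over the boundedly many $i$ completes the proof. ∎

### S1.2 Proof of the Lower Bound in Theorem 4.2

Put $T=dL$. Let $q$ be the least prime with $q\ge1/(c\tau)$, so that $q\sim1/(c\tau)$. On $\mathbb F_q^d\times\mathbb F_q$, define

$$A_w=\{(x,t):t=w\cdot x\},\qquad w\in\mathbb F_q^d.$$

Let $H$ consist of the indicators of these sets and $h^*\equiv0$. All labels are $0$.

The $d$ points $(e_i,0)$ are shattered. Conversely, suppose $z_1,\dots,z_s$ are shattered, with $s\ge2$. The sets $\{w:z_1,\dots,z_j\in A_w\}$, for $0\le j\le s$, form a strictly decreasing chain of nonempty affine subspaces of $\mathbb F_q^d$. Hence $s\le d$, and the VC dimension is $d$.

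Let $P_0$ be uniform, and take $(P_0,P_0)$ as the perfect pair. Let $P_r^w$ and $P_g^w$ give $A_w$ masses $\tau$ and $a\tau$, and be uniform on $A_w$ and on its complement. If $\mu=\infty$, take $P_g^w=P_0$ instead and omit the synthetic sample. In that case $P_0(A_w)=1/q\le a\tau$. Each pair $(P_r^w,P_g^w)$ is unsafe.

For $w\ne w'$, the forms $t-w\cdot x$ and $t-w'\cdot x$ are linearly independent. So $A_w$ and $A_{w'}$ are independent events under $P_0$. The likelihood ratio $\Lambda_w$ depends only on which examples lie in $A_w$. The $q^d=e^{(1+o(1))T}$ ratios are therefore pairwise independent.

For fixed $b\ge0$, the Kullback–Leibler divergence of $\mathrm{Ber}(b\tau)$ from $\mathrm{Ber}(1/q)$ is $\tau(\psi(b,c)+o(1))$. Under the pair indexed by $w$, the mean of $\log\Lambda_w$ is thus $(J+o(1))T$. Each example contributes variance $O(\tau)$, so the total variance is $O(T)$.

Chebyshev's inequality and Lemma S1 with $K=e^{(1+J)T/2}$ give total variation distance $o(1)$. All estimates are uniform in $d$. ∎

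### S1.3 Proof of the Upper Bounds in Theorems 4.1 and 4.2

Let $\mathcal A$ have VC dimension at most $d$, where $d\ge1$, and growth function $\Pi$. We use three published results.

- **Sauer's lemma.** $\Pi(N)\le(eN/d)^d$ for $N\ge d$.
- **Relative deviations [11].** For $N$ independent examples from $P$, the probability that some $A\in\mathcal A$ has $P(A)-\tilde P(A)>x\sqrt{P(A)}$ is at most $4\Pi(2N)e^{-Nx^2/4}$.
- **One-inclusion prediction [21].** There is a rule that maps $M$ independent examples from $P$, with their membership in an unknown $A\in\mathcal A$, to a set $\hat A$ with $\mathbb EP(\hat A\Delta A)\le2d/(M+1)$.

The first lemma is a form of shallow packing [17].

**Lemma S3.** *Suppose that $\mathcal N\subseteq\mathcal A$ has $P(A)\le y$ for every member and $P(A\Delta B)\ge x$ for distinct members. Put $M=\lceil16d/x\rceil$. Then $|\mathcal N|\le2\phi_{\mathcal A}(M,\lfloor4My\rfloor)$.*

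*Proof.* It suffices to treat finite $\mathcal N$. Draw $M$ examples. Call $A$ good if it contains at most $4My$ of them and $P(\hat A\Delta A)<x/2$. By Markov's inequality, each condition fails with probability at most $1/4$. So some sample makes half of $\mathcal N$ good. Two good members with the same trace have the same $\hat A$, so they are at distance less than $x$ and must coincide. ∎

**Lemma S4.** *Let $R\ge4$ be an integer, and draw $N$ independent examples from $P$. The probability that some $A,B\in\mathcal A$ have $P(A\Delta B)\le y/(2R)$ and $\tilde P(A\Delta B)\ge y$ is at most*

$$2\,\Pi((R+1)N)^2\,(4/R)^{Ny/2}.$$

*Proof.* Draw $RN$ further examples. Given such a pair $A,B$, Markov's inequality shows that at most $Ny$ of the new examples lie in $A\Delta B$, with probability at least $1/2$. In that event $A\Delta B$ contains $j\ge Ny$ of the pooled examples, at least half of them among the first $N$.

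Condition on the pooled sample and permute it at random. For a fixed trace containing $j\ge Ny$ examples, this event has probability at most $2^jR^{-j/2}\le(4/R)^{Ny/2}$. There are at most $\Pi((R+1)N)^2$ traces. ∎

**Setup.** If $\mu=\infty$, sample from $P_g$ with a sufficiently large finite $\mu$. Put $T=dL$. The function $J$ is homogeneous of degree one in $(\nu,\mu)$, so for both theorems we may normalize to

$$n\sim\nu T/\tau,\qquad m\sim\mu T/\tau,\qquad J>\beta_0.$$

Here $\beta_0=\beta(\mathcal A)/d$ for Theorem 4.1, and $\beta_0=1$ for Theorem 4.2. Sauer's lemma gives, uniformly in $d$,

$$\log\Pi(N)\le(1+o(1))T\quad\text{whenever }N=O(T/\tau).\tag{S2}$$

Choose $s,u>0$ such that

$$\nu(e^s-1)<\mu(1-e^{-u})\quad\text{and}\quad\nu s-\mu au>\beta_0.\tag{S3}$$

To do so, take $s$ slightly below $\log(1/c)$. Take $u=\log(c/a)$ if $a>0$, and take $u$ large if $a=0$.

Next fix $0<\eta\le\min(1/4,\mu/32)$ so small that

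$$J_\eta:=\nu s(1-2\eta)-\mu u(a+2\eta)-\nu\eta e^s>\beta_0.$$

Finally, fix an integer $R$ with $\eta\min(\nu,\mu)\log(R/4)>6$, and put $\xi=\eta/(4R)$.

**Unsafe pairs.** Fix a set $A$ witnessing that the pair is unsafe. Its real count stochastically dominates $\mathrm{Bin}(n,\tau)$, and its synthetic count is dominated by $\mathrm{Bin}(m,a\tau)$. By Chebyshev's inequality, $A$ satisfies (3) with probability $1-O(1/T)$.

**Faithful pairs.** Let $\mathcal A_0=\{A\in\mathcal A:P_g(A)\le\tau/\eta\}$. A set outside $\mathcal A_0$ that satisfies (3) has $\tilde P_g(A)\le2\tau\le P_g(A)/2$. By the relative deviation bound and (S2), such a set exists with probability at most

$$4\Pi(2m)e^{-m\tau/(16\eta)}=o(1).$$

Put $\bar P=(P_r+P_g)/2$. Faithfulness gives $\bar P(A)\le2\tau/\eta$ on $\mathcal A_0$. Let $\mathcal N$ be a maximal subfamily of $\mathcal A_0$ with pairwise $\bar P$-distances at least $\xi\tau$. Lemma S3 gives

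$$|\mathcal N|\le e^{(\beta_0+o(1))T}.\tag{S4}$$

For Theorem 4.1, this follows from Definition 3.2, because $\log M\sim L$ and $4My$ stays bounded. For Theorem 4.2, it follows from (S2).

Every $A\in\mathcal A_0$ has some $B\in\mathcal N$ such that $A\Delta B$ has mass at most $2\xi\tau=\eta\tau/(2R)$ under both $P_r$ and $P_g$. Apply Lemma S4 to each sample with $y=\eta\tau$. By (S2) and the choice of $R$, with probability $1-o(1)$ all these differences have both empirical masses below $\eta\tau$.

Outside the exceptional events, rejection therefore requires some $B\in\mathcal N$ to satisfy

$$\tilde P_r(B)\ge(1-2\eta)\tau\quad\text{and}\quad\tilde P_g(B)\le(a+2\eta)\tau.\tag{S5}$$

For fixed $B\in\mathcal N$ and small $\tau$, independence, faithfulness and (S3) give

$$\mathbb Ee^{sn\tilde P_r(B)-um\tilde P_g(B)}\le\exp\big(nP_r(B)(e^s-1)-mP_g(B)(1-e^{-u})\big)\le e^{n\eta\tau e^s}.$$

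By Markov's inequality, (S5) has probability at most $e^{-(J_\eta+o(1))T}$. Since $J_\eta>\beta_0$, a union bound using (S4) finishes the proof. ∎

### S1.4 Proof of Theorem 5.1

A linear classifier is $\mathbb I[\ell(x)>0]$ with $\ell$ affine. On a finite set $S$, we may assume that $\ell$ does not vanish, by lowering its constant term slightly.

**The value of $\beta_{G2R}$.** Fix $h^*$ with affine function $\ell^*$. The vectors $(x,1)/\ell^*(x)$, for $x\in S$, are distinct and lie in a $p$-dimensional affine space. The condition $h(x)\ne h^*(x)$ is $\ell(x)/\ell^*(x)<0$, which is a halfspace condition on these vectors.

Clarkson and Shor [22] show that halfspaces cut $O_{p,k}(M^{\lfloor p/2\rfloor})$ subsets of size at most $k$ from $M$ points in $\mathbb R^p$. Together with (2), this gives the upper bound.

For the lower bound, put $k=\lfloor p/2\rfloor$ and $h^*\equiv0$. Take the points $(t,t^2,\dots,t^p)$ for $t=1,\dots,M$. The polynomial $\frac12-\prod_{i\le k}(t-t_i)^2$ is an affine function of these features. For integers $t_1,\dots,t_k$, it is positive at exactly those integers. Hence $\phi^*(M,k)\ge\binom Mk$ for every $M$.

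**The value of $\beta_{DA}$.** Among $M$ points in general position, any $p$ lie on a hyperplane containing no others. Shifting it slightly in both directions gives two classifiers that disagree exactly on those points. Hence $\phi_{H\Delta H}(M,p)\ge\binom Mp$.

For the upper bound, we count pairs of labelings of $S$ that differ on at most $k$ points. A small perturbation of $S$ preserves all its labelings, so assume general position and $|S|=M>p+k$.

Fix $k+1$ points of $S$. Each pair agrees on one of them, say $x_0$, with sign $\sigma\in\{\pm1\}$. At the cost of a factor $2(k+1)$, fix $x_0$ and $\sigma$, and normalize $\ell(x_0)=\sigma$. The normalized functions form a copy of $\mathbb R^p$. The other points define a simple arrangement of $M-1$ hyperplanes in it, and labelings correspond to cells.

Every cell has a vertex, and every vertex belongs to $2^p$ cells. So, up to a factor $4^p$, it suffices to count pairs of vertices $(v,v')$ that are strictly separated by at most $k$ hyperplanes.

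Keep each hyperplane independently with probability $1/2$. With probability at least $2^{-2p-k}$, all hyperplanes through $v$ or $v'$ are kept, and all that strictly separate them are deleted. In that event, $v$ and $v'$ are vertices of a common cell of the remaining arrangement.

By [23], in any arrangement of at most $M$ hyperplanes in $\mathbb R^p$, the sum over cells of the squared number of faces is $O(M^p\log^{\lfloor p/2\rfloor-1}M)$. Taking expectations gives $\phi_{H\Delta H}(M,k)\le M^{p+o(1)}$.

Both lower bounds hold for every $M$. So when $J$ is below the relevant exponent, (5) holds along every sequence.

**The star number.** A star of size $M$ gives $\phi^*(M,1)\ge M$. Conversely, suppose that $\phi^*(M,k)$ is unbounded in $M$ for some $k$. The Erdős–Rado sunflower lemma then gives arbitrarily many traces of sets $h\Delta h^*$, with a common $h^*$, whose pairwise intersections all equal one core. Choosing one point outside the core from each trace other than the core itself gives arbitrarily large stars. Thus a finite star number bounds $\phi^*(M,k)$ for each $k$, and (2) gives $\beta_{G2R}=0$. ∎
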